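\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\head}[1]{\par\vspace{0.75em}\noindent\textbf{#1}}
\newcommand{\step}[1]{\par\vspace{0.6em}\noindent$\bullet$ \textbf{#1}}

\begin{document}

\begin{center}
{\Large\bfseries The Price of Latent Consistency:\\[0.2em]
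Lower Bounds and Universal Propagators\\[0.2em] for Latent Evolution Operators}

\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A latent evolution operator encodes a state, advances the code over a horizon $\tau$ in one evaluation, and decodes the result. For Lipschitz dynamics on an $m$-dimensional manifold, Rafiq, Liao and Nair use a ReLU propagator of size about $\eps^{-m}$. They also observe that forecasts deteriorate when propagated codes are required to match encoded future states. We ask how small the propagator can be under this latent-consistency requirement when the encoder and decoder may have any size.

We take $\tau\in[0,1]$ and weight the consistency error by the Lipschitz constant of the decoder. We assume that the latent range, the propagator weights, and the Lipschitz constants of the propagator and decoder are polynomial in $1/\eps$. On every compact manifold of dimension $m\ge2$ we construct a Lipschitz semiflow for which root-mean-square reconstruction and consistency error $\eps$, in latent dimension $d$, forces the size of the propagator times its depth to be at least $\eps^{-m}\exp(-O(\sqrt{d\log(1/\eps)}))$. The exponent $m$ is optimal for $2m+1\le d=o(\log(1/\eps))$. Without consistency, a translation in dimension $2m+2$ suffices.

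The obstruction disappears in polylogarithmic dimension. For some $d=O(\log^7(1/\eps))$, a single propagator of polylogarithmic size achieves uniform error $\eps$ for every semiflow on the manifold with a given Lipschitz constant in state and time. Only the encoder and decoder, which have polynomial size, depend on the system.
\end{abstract}

\section{Introduction}

Many surrogate models for time-dependent partial differential equations (PDEs) assume that the discretized solutions lie on a manifold $\cM\subset\RR^n$ of small dimension $m$. The Latent Evolution Operator (LEO) of \citet{leo} approximates the time-$\tau$ evolution operator on this manifold by
\begin{equation}\label{eq:leo}
\F_\tau(u)\approx\cD\big(\cP(\cE(u),\tau)\big),
\end{equation}
where $\cE$ is an encoder, $\cP$ a latent propagator and $\cD$ a decoder. A \emph{direct} model is asked only to reconstruct states and to satisfy \eqref{eq:leo}. A \emph{consistent} model must satisfy $\cP(\cE(u),\tau)\approx\cE(\F_\tau(u))$, so that $\cP$ represents the dynamics in the learned coordinates. One hopes that good coordinates make these dynamics simple. We study how far that hope can be realized.

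\head{From factorization to network size.}
\citet{leo} approximate an exactly consistent factorization by ReLU networks, in a latent dimension independent of the accuracy $\eps$. Their propagator has depth $O(\log\eps^{-1})$ and $O(\eps^{-m}\log\eps^{-1})$ nonzero parameters. In their experiments on Burgers' equation, the consistent variants forecast less accurately than the direct ones. The closely related Latent Twin framework \citep{twins,twins2} bounds the forecast error by a reconstruction term plus the latent-map error multiplied by the Lipschitz constant of the decoder. These results are upper bounds. They leave open whether a better encoder would permit a much smaller propagator.

\head{Known obstructions.}
The lower bounds we know of are of three kinds. Bounds for ReLU approximation \citep{yarotsky} concern the composed network, and do not say which of its three parts must be large. Topological obstructions \citep{ks} constrain the latent dimension. Obstructions to Koopman models \citep{los,hh} require linear or similarly restricted latent dynamics. None of these constrains the size of a general nonlinear propagator. The difficulty is that a free encoder can straighten trajectories, and can also write information about the future into spare coordinates.

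\head{Merging trajectories and tree labels.}
No encoder can change the time at which two trajectories merge. In a consistent model, the propagator determines this time from the two initial codes. The codes therefore act as labels for a tree of merging trajectories. \citet{gppr} showed that distance labels for trees with $N$ nodes need $\Omega(\log^2N)$ bits, and \citet{fgnw} determined the leading constant for the related level-ancestor problem. A code of bounded dimension and polynomial precision has only $O(\log\eps^{-1})$ bits. We show that the missing information must be stored in the propagator.

\head{Contributions.}
We prove three results, for horizons in $[0,1]$ and models with polynomially bounded range, weights and Lipschitz constants (Definition~\ref{def:regular}).

First, for $m\ge2$ we construct one semiflow for which every consistent model of latent dimension $o(\log\eps^{-1})$ has a propagator with size times depth at least $\eps^{-m+o(1)}$. The bound holds for the mean-square training losses, for every measurable encoder, and for decoders of any size. For Lipschitz encoders it also holds for a smooth ODE that depends on the accuracy.

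Second, we show that the exponent $m$ is attained in dimension $2m+1$, while a direct model needs only an affine propagator. The lower bound is therefore due to consistency itself.

Third, we construct a consistent propagator of polylogarithmic size, in dimension $O(\log^7\eps^{-1})$, that serves all semiflows on $\cM$ with a given Lipschitz constant. It makes no assumption on merging, recurrence or differentiability. Thus a polylogarithmic restriction on the latent dimension is necessary in the first result.

\section{Methodology}

\subsection{Problem setup}

Let $\cM\subset\RR^n$ be a compact smooth submanifold of dimension $m\ge1$, possibly with boundary. We fix the physical parameter of the PDE and omit it from the notation. Throughout, $\|\cdot\|$ is the maximum norm, $\log$ has base $2$, and $\ell=\log(1/\eps)$.

\begin{assumption}\label{ass}
The maps $\F_\tau:\cM\to\cM$, $\tau\ge0$, form a semiflow: $\F_0=\mathrm{id}$ and $\F_{t+\tau}=\F_\tau\circ\F_t$. For a constant $A\ge3$,
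\[
\|\F_\tau u-\F_{\tau'}v\|\le A\big(\|u-v\|+|\tau-\tau'|\big),\qquad u,v\in\cM,\quad \tau,\tau'\in[0,1].
\]
\end{assumption}

This is the manifold and Lipschitz hypothesis of \citet{leo} on a finite time interval, together with a bound on the speed. Neither hypothesis requires $\F_\tau$ to be injective.

\subsection{Network representation and training losses}

A ReLU network of depth $L\ge1$ is a composition of $L$ affine maps, with $x\mapsto x_+=\max(x,0)$ applied coordinatewise between them. Its size is the number of nonzero weights and biases, counted as $1$ if there are none.

\begin{definition}\label{def:regular}
A \emph{model} of latent dimension $d$ consists of a Borel map $\cE:\cM\to\RR^d$, a ReLU network $\cP:\RR^d\times\RR\to\RR^d$ of size $K_P$ and depth $L_P$, and a map $\cD:\RR^d\to\RR^n$ with Lipschitz constant $\Lip_\cD$. It is \emph{$\Lambda$-regular} if $\cE(\cM)\subset[-\Lambda,\Lambda]^d$, the parameters of $\cP$ are bounded by $\Lambda$, each $\cP(\cdot,\tau)$ with $\tau\in[0,1]$ is $\Lambda$-Lipschitz on $[-\Lambda,\Lambda]^d$, and $\Lip_\cD\le\Lambda$.
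\end{definition}

The main case is $\Lambda=\eps^{-O(1)}$. The error bound of \citet[Theorem~2]{leo} contains the term $\Lip_\cD\Lip_\cP\,\eps$, so it too is informative only when these Lipschitz constants are controlled.

Draw $u_0$ from normalized volume on $\cM$ and $t,\tau$ uniformly from $[0,1]$, all independently. Let $u=\F_tu_0$ be the anchor state. The population versions of the reconstruction and consistency losses of LEO are
\[
L_{\rm rec}=\mathbb E\,\|\cD(\cE u)-u\|^2,\qquad
L_{\rm con}=\mathbb E\,\|\cP(\cE u,\tau)-\cE(\F_\tau u)\|^2 .
\]
We measure a consistent model by
\begin{align*}
\err&=L_{\rm rec}^{1/2}+\Lip_\cD\,L_{\rm con}^{1/2},\\
\err_\infty&=\sup_{u\in\cM}\|\cD(\cE u)-u\|+\Lip_\cD\sup_{u\in\cM,\ \tau\in[0,1]}\|\cP(\cE u,\tau)-\cE(\F_\tau u)\|.
\end{align*}
Without the factor $\Lip_\cD$, shrinking the latent space would reduce the consistency error at no cost. Clearly $\err\le\err_\infty$, and $\err_\infty$ bounds the error in \eqref{eq:leo}. Our lower bound uses $\err$, and our consistent upper bounds use $\err_\infty$.

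\subsection{Propagator size in low latent dimension}

\begin{theorem}\label{thm:lower}
Let $m\ge2$. There are constants $A$ and $C$, depending only on $\cM$, for which the following hold.

\emph{(a)} There is a semiflow satisfying Assumption~\ref{ass} such that, for all $\eps\in(0,\frac14]$, $\Lambda\ge1/\eps$ and $d\ge1$, every $\Lambda$-regular model of latent dimension $d$ with $\err\le\eps$ satisfies
\begin{equation}\label{eq:lower}
K_PL_P\ \ge\ \eps^{-m}\,2^{-C\sqrt{d\log\Lambda}}.
\end{equation}

\emph{(b)} For each such $\eps$ and $\Lambda$ there is a $C^\infty$ vector field on $\cM$ whose flow satisfies Assumption~\ref{ass}, and for which \eqref{eq:lower} holds for every $\Lambda$-regular model with a $\Lambda$-Lipschitz encoder and $\err\le\eps$.
\end{theorem}

The semiflow is constructed in Section~\ref{sec:example}, and Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}. The vector fields in part (b) are stiff: their flow maps have bounded Lipschitz constants, but we do not bound the derivatives of the fields. The next theorem gives the upper bounds needed for comparison, with one network for all horizons.

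\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, there are $C,\eps_0>0$ depending only on $\cM$ and $A$ such that the following hold for $\eps<\eps_0$.

\emph{(a)} For every $d\ge2m+1$ there is an $\eps^{-C}$-regular model with $\err_\infty\le\eps$ and $K_PL_P\le\eps^{-m}\ell^C$.

\emph{(b)} For every $d\ge2m+2$ there is an $\eps^{-C}$-regular model with $\cP(z,\tau)=z+(0,\dots,0,\tau)$ such that $\|\cD(\cP(\cE u,\tau))-\F_\tau u\|\le\eps$ for all $u\in\cM$ and $\tau\in[0,1]$.

In both cases $\cE$ is linear and $\cD$ is a ReLU network of size at most $\eps^{-m}\ell^C$.
\end{theorem}

Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper} by standard methods. Take $\Lambda=\eps^{-C}$ with $C$ large and fixed, and let $2m+2\le d=o(\ell)$. For the semiflow of Theorem~\ref{thm:lower}, the least possible value of $K_PL_P$ is then
\[
\eps^{-m+o(1)}\ \text{ for consistent models},\qquad\text{at most } d+1\ \text{ for direct models}.
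\]
The direct model moves the dynamics into the decoder. Theorem~\ref{thm:lower} shows that a consistent model cannot move them into either the decoder or the encoder.

\subsection{A universal propagator in polylogarithmic dimension}

The bound \eqref{eq:lower} becomes trivial when $d$ is a large multiple of $\ell$. In dimension $O(1/\eps)$ the encoder could simply store the whole future trajectory. An exponentially smaller dimension is already enough to remove all dependence of $\cP$ on the dynamics.

\begin{theorem}\label{thm:universal}
Given $\cM$ and $A$, there are $C,\eps_0>0$ such that for every $\eps<\eps_0$ there exist $d\le C\ell^7$ and a ReLU propagator $\cP$ with $K_PL_P\le\ell^C$ that has the following property. For every semiflow satisfying Assumption~\ref{ass} there are ReLU networks $\cE$ and $\cD$ of size at most $\eps^{-C}$ such that $(\cE,\cP,\cD)$ is $\eps^{-C}$-regular and $\err_\infty\le\eps$.
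\end{theorem}

Theorem~\ref{thm:universal} is proved in Appendix~\ref{app:universal}. When two trajectories merge, the mass upstream of the lighter one roughly doubles. This limits how often short time windows are needed to tell states apart. Within a window, randomly thresholded Fourier coefficients separate states, and few of them are nonzero on any one trajectory. Every latent trajectory therefore has a short description. The encoder stores this description in coordinates of amplitude at most $\eps$, and $\cP$ evaluates it.

\section{A semiflow with merging trajectories}\label{sec:example}

\subsection{Sticky particles}

An \emph{$(h,Q)$-tree} is a family $(k_v)$, indexed by the binary words $v$ of length $|v|<h$, with entries in an alphabet of size $Q$. In this section $h\ge1$, $Q=2^h$, and the alphabet is $\{1,\dots,Q\}$. Put $k_v=Q$ for $|v|=h$, and define
\[
\gamma=\frac1{4(h+1)Q},\qquad t_v=\gamma\big((h-|v|)Q+k_v\big)\in(0,\tfrac14]\qquad(|v|\le h).
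\]
Longer words have strictly smaller times $t_v$. For each $\omega\in\{0,1\}^{h+1}$, place a particle at
\[
y_\omega(s)=\sum_{i=1}^{h+1}\omega_i\,2^{-i}\,(t_{\omega_1\cdots\omega_{i-1}}-s_+)_+\ \in[0,\tfrac14],\qquad s\in\RR .
\]
Each particle has speed at most $1$. Lexicographically consecutive words have the form $v01\cdots1$ and $v10\cdots0$. If $|v|=i-1$, the gap between the corresponding particles is
\[
2^{-i}(t_v-s_+)_+-\sum_{l=i+1}^{h+1}2^{-l}(t_{v_l}-s_+)_+ ,
\]
where each $v_l$ is longer than $v$. This \emph{gap at $v$} is nonincreasing in $s$, vanishes for $s\ge t_v$, and is at least $2^{-h-1}(t_v-s_+)_+$. The first particle rests at $0$. We add a particle at rest at $1$, which creates a last gap of length between $\frac34$ and $1$.

For $s\le s'$, let $U(s',s):\RR\to\RR$ send each particle from its position at time $s$ to its position at time $s'$, be affine on every gap, and fix all points outside $(0,1)$. It is well defined because particles that meet stay together. By construction,
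\begin{equation}\label{eq:U}
U(s'',s')\circ U(s',s)=U(s'',s),\qquad \Lip\big(U(s',s)\big)\le2,\qquad |U(s',s)y-y|\le s'-s .
\end{equation}
These three properties imply that $U(s',s)y$ is also $1$-Lipschitz in $s'$ and $2$-Lipschitz in $s$.

\subsection{One cell}

Write points of $[-2,2]^m$ as $x=(s,y,w)$ with $w\in\RR^{m-2}$. Fix a smooth function $\chi:\RR\to[0,1]$, compactly supported in $(-2,2)$ and equal to $1$ on $[-\frac32,\frac32]$. Put $a(x)=\prod_i\chi(x_i)$. Let $\sigma_\tau$ solve $\dot\sigma=a(\sigma,y,w)$ with $\sigma_0=s$, and define
\begin{equation}\label{eq:cell}
F_\tau(s,y,w)=\big(\sigma_\tau,\ U(\sigma_\tau,s)y,\ w\big).
\end{equation}
Since $U$ does not change $\chi(y)$, \eqref{eq:U} shows that $F$ is a semiflow. It fixes the boundary of the cube. For $\tau\le1$ it is Lipschitz in $(x,\tau)$, with a constant that depends only on $m$.

For $\omega\in\{0,1\}^h$ and integers $0\le i\le(h+1)Q$, define
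\[
I_\omega=[y_{\omega0}(0),y_{\omega1}(0)],\qquad T_i=[\gamma(i+\tfrac14),\gamma(i+\tfrac12)],\qquad S=[-\tfrac\gamma4,0]\times[0,1]\times[-1,1]^{m-2}.
\]
Each $I_\omega$ has length $\gamma/2$. Let $x=(s,y,w)$ and $x'=(s,y',w)$ lie in $S$, with $y\in I_\omega$ and $y'\in I_{\omega'}$. Suppose that $\omega$ begins with $v0$ and $\omega'$ begins with $v1$. For $\tau\in T_i$ we have $\sigma_\tau=s+\tau\in[\gamma i,\gamma(i+\frac12)]$, and hence
\begin{equation}\label{eq:merge}
F_\tau x=F_\tau x'\ \text{ if } i\ge t_v/\gamma,\qquad
\|F_\tau x-F_\tau x'\|\ge\gamma^2\ \text{ if } i<t_v/\gamma .
\end{equation}
In the first case all particles whose words begin with $v$ coincide. In the second case the two points are separated by the gap at $v$, which has length at least $2^{-h-2}\gamma\ge\gamma^2$.

\subsection{Assembling the cells}

For each pair of integers $(h,j)$ with $h\ge1$ and $1\le j\le h^2$, take a cube of side $h^{-4}$, called block $(h,j)$. The sides sum to $\sum_hh^{-2}<2$, so the blocks fit in $[-1,1]^m$ with disjoint interiors. Divide block $(h,j)$ into $N=2^{jm}$ equal cells. Each cell is a copy of $[-2,2]^m$ scaled by $r=2^{-j}/(4h^4)$.

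Give each cell its own $(h,2^h)$-tree, run \eqref{eq:cell} in it without rescaling time, and fix all points outside the cells. The result is Lipschitz with a constant independent of the trees. To see this for two points that do not share a cell, split the segment between them where it leaves the cell of one and enters the cell of the other. The splitting points are fixed.

Finally, transfer this semiflow to $\cM$ by a smooth embedding of $[-2,2]^m$ into the interior of $\cM$, and extend it by the identity. The embedding is bi-Lipschitz, and the moving points stay a positive distance from the complement of its image. Assumption~\ref{ass} therefore holds with $A$ depending only on $\cM$. The trees are chosen in Appendix~\ref{app:lower}.

\section{Conclusion}

For regular consistent models with $m\ge2$, bounded latent dimension and logarithmic depth, the propagator size $\eps^{-m}$ of \citet{leo} can be improved by at most a subpolynomial factor in the worst case, however large the encoder and decoder are. The cost disappears if consistency is dropped, or if the latent dimension is allowed to be $O(\log^7\eps^{-1})$.

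We do not locate the transition between dimensions $\log\eps^{-1}$ and $\log^7\eps^{-1}$, and we do not show that the subpolynomial factor in \eqref{eq:lower} is sharp. The separation from direct models concerns the propagator, not the total network size. It uses a constructed system, so it does not by itself explain the Burgers' experiments. The universal propagator is a single-shot construction: it does not update the small coordinates that hold the description, so a forecast must be decoded and encoded again before it is advanced further.

\appendix
\section{Proofs of the theoretical results}

\subsection{Preliminaries and notation}

Constants $c,C>0$ and those in $O(\cdot)$ depend only on $\cM$ and $A$, and may change from line to line. A quantity is \emph{polynomial} if it is at most $\eps^{-C}$. Symbols introduced in a proof are local to it. We write $\clip(x)=\min(1,x_+)$, and $\mathbf 1$ for the all-ones vector. Minima, maxima and medians of vectors are taken coordinatewise. These operations are ReLU networks and are $1$-Lipschitz for the maximum norm. For $\delta\le1$, a $\delta$-separated subset of $\cM$ has $O(\delta^{-m})$ points.

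The next two lemmas are standard. The first is McShane's extension formula. The second combines the sawtooth networks of \citet{telgarsky} with the median device of \citet{lsyz}.

\begin{lemma}\label{lem:cone}
Let $X\subset\RR^p$, let $g:X\to\RR^{p'}$ be $\Gamma$-Lipschitz, and let $x_1,\dots,x_N\in X$ be a $\delta$-net of $X$. Then $\hat g(x)=\min_i\big(g(x_i)+\Gamma\|x-x_i\|\mathbf 1\big)$ is $\Gamma$-Lipschitz on $\RR^p$ and within $2\Gamma\delta$ of $g$ on $X$. It is a ReLU network of size $O(pp'N)$ and depth $O(\log(2pN))$.
\end{lemma}

\begin{proof}
For $x\in X$, every term is at least $g(x)$, and the term of a nearest $x_i$ is at most $g(x)+2\Gamma\delta\mathbf 1$. The norms and the minimum are computed by binary trees.
\end{proof}

\begin{lemma}\label{lem:digits}
For $J\ge2$ there are ReLU networks $b^0,b^1,b^2:\RR\to[0,1]^J$, of size and depth $J^{O(1)}$ and with parameters and Lipschitz constants $2^{O(J)}$, such that for each $\tau\in[0,1]$ at least two of the vectors $b^e(\tau)$ lie in $\{0,1\}^J$ and satisfy $|\sum_jb^e_j(\tau)2^{-j}-\tau|\le2^{1-J}$.
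\end{lemma}

\begin{proof}
The numbers $r_e=(1-2^{-J})\tau+e2^{-J}/3$ lie in $[0,1)$ and within $2^{-J}$ of $\tau$. At most one of them is within $2^{-J-3}$ of $2^{-J}\ZZ$. For the others, the $j$th binary digit equals
\[
\clip\Big(\tfrac12+2^{J+3}\big(\tfrac14-\operatorname{dist}(2^{j-1}r_e-\tfrac34,\ZZ)\big)\Big).
\]
On the relevant interval, the distance to $\ZZ$ is a rescaled composition of $O(j)$ tent maps.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\step{Few trees have short labels.}
Let $Z$ be a finite set and let $f$ map $Z\times Z$ to an alphabet of size $Q$. We say that $f$ \emph{labels} the $(h,Q)$-tree $(k_v)$ if there are $z_\omega\in Z$, $\omega\in\{0,1\}^h$, such that $f(z_\omega,z_{\omega'})=k_v$ whenever $\omega$ begins with $v0$ and $\omega'$ begins with $v1$. The following lemma is the pairing argument of \citet{gppr}, stated as a probability bound.

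\begin{lemma}\label{lem:tree}
The probability $\pi$ that $f$ labels a uniformly random $(h,Q)$-tree is at most $|Z|\,Q^{-h/2}$.
\end{lemma}

\begin{proof}
We use induction on $h$, for all $Q$, $Z$ and $f$. For $h=0$, a labeling exists only if $Z$ is nonempty, so the bound holds. For $h\ge1$, condition on the root entry being $c$, and let $Z_c=f^{-1}(c)\subset Z\times Z$. The pairs $(k_{0v},k_{1v})$ form a uniformly random $(h-1,Q^2)$-tree. If $(z_\omega)$ labels the original tree, then the pairs $(z_{0\omega},z_{1\omega})$ lie in $Z_c$ and label the new tree for the map
\[
\big((z_0,z_1),(z_0',z_1')\big)\mapsto\big(f(z_0,z_0'),f(z_1,z_1')\big).
\]
Thus $\pi\le Q^{-1}\sum_c|Z_c|\,Q^{-(h-1)}=|Z|^2Q^{-h}$. The claim follows from $\pi\le\sqrt\pi$.
\end{proof}

\step{Choice of the trees.}
A \emph{test} consists of positive integers $d$ and $q$, a ReLU network $\widetilde\cP:\RR^d\times\RR\to\RR^d$ with dyadic rational parameters, and a threshold $\theta\in2^{\ZZ}$. Fix an injective binary encoding of tests that lists $d$, $q$, $\log\theta$, the layer widths, and the positions and values of the nonzero parameters.

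The \emph{height} of a test is $h=\lceil5\sqrt{dq}\,\rceil$. Let $Q$ and $T_i$ be as in Section~\ref{sec:example} for this $h$, and put
\[
Z=\big(2^{-3q}\ZZ\cap[-2^q,2^q]\big)^d,\qquad
\Delta_i(z,z')=\frac1{|T_i|}\int_{T_i}\|\widetilde\cP(z,\tau)-\widetilde\cP(z',\tau)\|\,d\tau .
\]
Let $f(z,z')\in\{1,\dots,Q\}$ be congruent modulo $Q$ to the least $i$ with $\Delta_i(z,z')\le\theta$, and let it be $1$ if there is no such $i$. Since $|Z|\le2^{6dq}$, Lemma~\ref{lem:tree} shows that this $f$ labels a random tree with probability at most $2^{6dq-h^2/2}\le\frac1{16}$.

Choose the $N$ trees of block $(h,j)$ independently and uniformly. A given test of height $h$ labels at least half of them with probability at most $2^N16^{-N/2}=2^{-N}$. There are fewer than $2^N$ binary strings of length less than $N$. We can therefore fix the trees in every block so that
\begin{equation}\label{eq:hard}
\begin{gathered}
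\text{every test of height $h$ that labels at least half of the trees}\\
\text{of block $(h,j)$ has an encoding of length at least $2^{jm}$.}
\end{gathered}
\end{equation}
This completes the definition of the semiflow. It does not depend on $\eps$, $\Lambda$ or $d$.

\step{Selecting accurate anchor states.}
We prove part (a) for all $\eps\le\frac12$. Consider a $\Lambda$-regular model with $\err\le\eps$. After increasing $\Lambda$ by a factor of at most $2$, we may assume $\Lambda=2^q$. Put
\[
\Gamma=\Lip_\cD,\qquad h=\lceil5\sqrt{dq}\,\rceil,\qquad j=\lfloor\ell-C_2h\rfloor,
\]
where $C_2$ is a large constant chosen below. If $j<1$, the right side of \eqref{eq:lower} is at most $1$ for large $C$, and there is nothing to prove. Otherwise $1\le j\le\ell\le q\le h^2$, and we work in block $(h,j)$. Define
\[
e(u,\tau)=\|\cD(\cE(\F_\tau u))-\F_\tau u\|+\Gamma\|\cP(\cE u,\tau)-\cE(\F_\tau u)\|,\qquad \bar e(u)=\int_0^1e(u,\tau)\,d\tau .
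\]
Let $S^*\subset\cM$ be the union of the copies of $S$ in the cells of the block. We claim that $\int_{S^*}\bar e\,d\mathrm{vol}\le C\eps$. The first term of $e$ contributes at most $CL_{\rm rec}^{1/2}$, by the Cauchy--Schwarz inequality. For $t\le\frac12$, the map $F_t$ translates $S-(t,0,0)$ onto $S$. The law of the anchor state therefore dominates $c\cdot\mathrm{vol}$ on $S^*$, so the second term contributes at most $C\Gamma L_{\rm con}^{1/2}$. This proves the claim.

Since $Nr^m=(4h^4)^{-m}$, Markov's inequality shows that at least half of the cells satisfy $\int_S\bar e\,dx\le Ch^{4m}\eps$ in cell coordinates. Call these cells \emph{good}. In a good cell, choose $(s,w)$ in the range allowed by $S$ with $\int_0^1\bar e(s,y,w)\,dy\le Ch^{4m}\gamma^{-1}\eps$. Then, for each $\omega\in\{0,1\}^h$, choose a state $u_\omega$ with coordinates in $\{s\}\times I_\omega\times\{w\}$ and $\bar e(u_\omega)\le Ch^{4m}\gamma^{-2}\eps$. For a constant $C_1\ge2$ we obtain
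\begin{equation}\label{eq:beta}
\frac1{|T_i|}\int_{T_i}e(u_\omega,\tau)\,d\tau\le\beta:=C_1h^{4m}\gamma^{-3}\eps\qquad\text{for all $\omega$ and $i$.}
\end{equation}
Points at distance at least $\gamma^2$ in cell coordinates are at distance at least $c_1r\gamma^2$ in $\RR^n$, for a constant $c_1>0$. We have $r\ge2^{C_2h}\eps/(4h^4)$ and $\gamma\ge2^{-2h-2}$. We can thus fix $C_2$, depending only on $\cM$, so that
\begin{equation}\label{eq:gap}
c_1r\gamma^2>12\beta .
\end{equation}

\step{The propagator gives a short test.}
Write $K=K_P$ and $L=L_P$. Delete the hidden neurons whose incoming weights and bias all vanish, so that at most $K$ remain. Round each parameter toward zero to a multiple of a power of two $\delta$, and call the new network $\widetilde\cP$.

On $[-\Lambda,\Lambda]^d\times[0,1]$, the output of layer $i$ has norm at most $\Lambda(K\Lambda)^i$. By induction, rounding changes it by at most $i\delta(K\Lambda)^i$. We can therefore achieve $\|\widetilde\cP-\cP\|\le\Lambda^{-2}$ on this set with $\log(1/\delta)=O(L\log(K\Lambda))$. Let $z_\omega\in Z$ be a point nearest to $\cE u_\omega$. Regularity gives
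\begin{equation}\label{eq:round}
\Gamma\|\widetilde\cP(z_\omega,\tau)-\cP(\cE u_\omega,\tau)\|\le\Lambda(\Lambda^{-2}+\Lambda\cdot\Lambda^{-3})\le2\eps\le\beta .
\end{equation}

Suppose that $\omega$ begins with $v0$ and $\omega'$ begins with $v1$. If $i\ge t_v/\gamma$, then by \eqref{eq:merge} the two trajectories coincide on $T_i$, and so do their encodings. Hence \eqref{eq:beta} and \eqref{eq:round} give
\[
\Gamma\Delta_i(z_\omega,z_{\omega'})\le4\beta .
\]
If $i<t_v/\gamma$ and $\tau\in T_i$, then passing through the decoder gives
\[
c_1r\gamma^2\le\|\F_\tau u_\omega-\F_\tau u_{\omega'}\|
\le e(u_\omega,\tau)+e(u_{\omega'},\tau)+\Gamma\|\cP(\cE u_\omega,\tau)-\cP(\cE u_{\omega'},\tau)\|.
\]
Averaging over $T_i$ and using \eqref{eq:beta}--\eqref{eq:round}, we get
\[
\Gamma\Delta_i(z_\omega,z_{\omega'})>8\beta .
\]
The second case occurs for $i=0$, so $\Gamma>0$. Let $\theta$ be a power of two in $[4\beta/\Gamma,8\beta/\Gamma]$. Then $\Lambda^{-2}\le\theta<\Delta_0(z_\omega,z_{\omega'})\le3\Lambda^2$. The least $i$ with $\Delta_i(z_\omega,z_{\omega'})\le\theta$ is $t_v/\gamma$, which is congruent to $k_v$ modulo $Q$.

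The test $(d,q,\widetilde\cP,\theta)$ therefore labels the tree of every good cell. Its encoding has length $O(KL\log(Kd\Lambda))$, so \eqref{eq:hard} yields
\[
C\,KL\log(Kd\Lambda)\ge2^{jm}\ge\eps^{-m}2^{-m(C_2h+1)} .
\]
If $K>\eps^{-m}$, then \eqref{eq:lower} is immediate. Otherwise $\log(Kd\Lambda)\le Ch^2$, and \eqref{eq:lower} follows from $h=O(\sqrt{d\log\Lambda})$. This proves part (a).

\step{Smooth vector fields.}
In one cell, let $g(s,y)$ be the right derivative of $s'\mapsto U(s',s)y$ at $s'=s$. The trajectories of $U$ are piecewise linear and solve $\dot y=g(s,y)$ almost everywhere. The function $g$ vanishes outside $[0,\frac14]\times[0,1]$ and satisfies $|g|\le1$. Only the last gap expands, so $y\mapsto g(s,y)-2y$ is nonincreasing.

Mollify $g$ in $y$ with an even kernel of radius $\delta<\frac12$, and let $\tilde y$ solve the mollified equation with the same initial value as $y$. Wherever $\tilde y-y\ge\delta$, the monotonicity just noted gives $(\tilde y-y)'\le2(\tilde y-y)$. The same holds with the roles of $y$ and $\tilde y$ exchanged. Thus $|\tilde y-y|\le e^{1/2}\delta$.

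The mollified field is Lipschitz in $y$, uniformly in $s$. Its further mollifications in $s$ converge to it in $L^1_sL^\infty_y$, so their evolution maps converge uniformly by Gr\"onwall's inequality. The resulting smooth fields $\tilde g$ satisfy $|\tilde g|\le1$ and $\partial_y\tilde g\le2$, and we may assume that they vanish outside $[-\frac18,\frac38]\times[-\frac12,\frac32]$. Their evolution maps preserve $\chi(y)$ and satisfy \eqref{eq:U} with $3$ in place of $2$. With these maps, \eqref{eq:cell} is the flow of the smooth field $a\cdot(1,\tilde g,0)$, which is compactly supported inside the cell.

Make this replacement in the finitely many cells above a small diameter, and use the zero field in all others. We obtain smooth flows $\F'$ that satisfy Assumption~\ref{ass} with a fixed $A$ and are arbitrarily close to $\F$, uniformly in $u$ and $\tau$. Take the distance to be at most $\Lambda^{-4}/4$. For a $\Lambda$-regular model with a $\Lambda$-Lipschitz encoder, replacing $\F'$ by $\F$ changes $\err$ by at most
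\[
\big((\Lambda^2+1)+\Lambda(\Lambda^2+\Lambda)\big)\Lambda^{-4}/4\le\eps .
\]
Part (a), applied with $2\eps$, now gives part (b). \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

It suffices to achieve error $O(\eps)$. We compose dyadic time steps, as in the hierarchical time-steppers of \citet{lkb}.

By Whitney's projection argument, some linear map $\Pi:\RR^n\to\RR^{2m+1}$ restricts to a smooth embedding of $\cM$, which is bi-Lipschitz by compactness. Let $\cN=\Pi\cM$ and $G_t=\Pi\circ\F_t\circ(\Pi|_\cM)^{-1}$. Let $\pi$ be a Lipschitz retraction of a neighborhood of $\cN$ onto $\cN$. Put $J=\lceil\ell\rceil$ and $\eta=\eps/J$, and let $\cN_\eta$ be the closed $\eta$-neighborhood of $\cN$.

\step{Consistent model.}
The set $\cN_\eta$ has a $c\eta$-net of $O(\eta^{-m})$ points. By Lemma~\ref{lem:cone}, for $1\le j\le J$ there is a $C$-Lipschitz network $\hat G_j$, of size $O(\eta^{-m})$ and depth $O(\ell)$, within $\eta$ of $G_{2^{-j}}\circ\pi$ on $\cN_\eta$. In particular $\hat G_j$ maps $\cN_\eta$ into itself. With $B=\diam\cN+2$, define
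\[
x_0=z,\qquad x_j=\max\big(x_{j-1}-Bb_j\mathbf 1,\ \hat G_j(x_{j-1})-B(1-b_j)\mathbf 1\big).
\]
The map $(z,b)\mapsto x_J$ is a ReLU network with polynomial Lipschitz constant $C^J$.

Let $z\in\cN$ and $b\in\{0,1\}^J$. Then $x_j=\hat G_j(x_{j-1})$ if $b_j=1$, and $x_j=x_{j-1}$ otherwise. Hence $\|\pi x_j-G_{b_j2^{-j}}(\pi x_{j-1})\|\le C\eta$. Apply the exact semiflow for the remaining time $\sum_{i>j}b_i2^{-i}\le1$ to both points, and sum over $j$. This gives
\[
\|x_J-G_tz\|\le CJ\eta=C\eps,\qquad t=\textstyle\sum_jb_j2^{-j}.
\]
Let $\cP_0(z,\tau)$ be the median of $x_J$ over the three choices $b=b^e(\tau)$ of Lemma~\ref{lem:digits}. Two of the three values are within $C\eps$ of $G_\tau z$, and so is their median. Take $\cE=\Pi$, and let $\cD_0$ be the $C$-Lipschitz network of Lemma~\ref{lem:cone} that approximates $(\Pi|_\cM)^{-1}$ within $\eps$. This proves (a) for $d=2m+1$. For larger $d$, append zero coordinates.

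\step{Direct model.}
Take $\cE u=(\Pi u,0,\dots,0)$ and $\cD(z)=\cD_0\big(\cP_0((z_1,\dots,z_{2m+1}),z_d)\big)$. The decoder has polynomial Lipschitz constant, and (b) follows from (a). \qed

\subsection{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

Again it suffices to achieve error $O(\eps)$ for small $\eps$. All bounds below are uniform over the semiflows satisfying Assumption~\ref{ass}.

\step{A potential that detects merging.}
The next lemma is a continuous analogue of the fact that subtree size doubles across a light edge of a tree \citep{st}. Put $\delta=\eps^{2m+5}$.

\begin{lemma}\label{lem:potential}
There are functions $\varphi_u:[0,\infty)\to[0,\infty)$, $u\in\cM$, such that:

\emph{(i)} $\varphi_u(\tau+t)=\varphi_u(\tau)+\varphi_{\F_\tau u}(t)$, so that $\varphi_u(0)=0$ and $\varphi_u$ is nondecreasing;

\emph{(ii)} $\varphi_u(2)\le C\ell$, and $(u,t)\mapsto\varphi_u(t)$ has polynomial Lipschitz constant on $\cM\times[0,2]$;

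\emph{(iii)} any two states at distance at least $\eps$ can be named $u,v$ so that $\|\F_tu-\F_tv\|>\delta$ whenever $\varphi_u(t)<\frac12$.
\end{lemma}

\begin{proof}
Let $\lambda=\ln A$ and $\mu=(2m+3)\lambda$. Since $\Lip(\F_t)\le Ae^{\lambda t}$, the metric $\rho(u,v)=\sup_{t\ge0}e^{-\lambda t}\|\F_tu-\F_tv\|$ satisfies
\[
\|u-v\|\le\rho(u,v)\le A\|u-v\|,\qquad\rho(\F_tu,\F_tv)\le e^{\lambda t}\rho(u,v).
\]
Let $X$ be an $\eps^2/2$-net for $\rho$ with $|X|\le C\eps^{-2m}$. Define the mass $p(u)$ upstream of $u$ by
\[
\kappa_u(x,s)=\clip\big(2-\eps^{-2}e^{-\lambda s}\rho(\F_sx,u)\big),\qquad
p(u)=\sum_{x\in X}\int_0^\infty e^{-\mu s}\kappa_u(x,s)\,ds,
\]
and put $\varphi_u(t)=\ln p(\F_tu)-\ln p(u)+\mu t$. The identity in (i) is immediate. Moreover
\begin{equation}\label{eq:mono}
\kappa_{\F_tu}(x,s+t)\ge\kappa_u(x,s),
\end{equation}
so $e^{\mu t}p(\F_tu)\ge p(u)$ and $\varphi_u\ge0$.

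If $\rho(x,u)\le\eps^2/2$, then $\kappa_u(x,s)=1$ for $s\le\eps^2/(2A^2)$. Hence $c\eps^2\le p\le|X|$. Also $|\kappa_u-\kappa_v|\le A\eps^{-2}\|u-v\|$. These bounds give (ii).

For (iii), name the states so that $p(u)\le p(v)$. If $\kappa_u(x,s)$ and $\kappa_v(x,s)$ are both positive, then $\eps\le\rho(u,v)\le4\eps^2e^{\lambda s}$. Therefore
\[
\sum_{x\in X}\int_0^\infty e^{-\mu s}\min(\kappa_u,\kappa_v)\,ds\le|X|\,(4\eps)^{2m+3}\le C\eps^3 .
\]
Suppose that $\|\F_tu-\F_tv\|\le\delta$. Applying \eqref{eq:mono} to both states gives $\kappa_{\F_tu}(x,s+t)\ge\max(\kappa_u,\kappa_v)(x,s)-A\eps^{-2}\delta$. Summing and integrating, we obtain
\[
e^{\mu t}p(\F_tu)\ge p(u)+p(v)-C\eps^3\ge(2-C\eps)\,p(u)\ge e^{1/2}p(u).
\]
Thus $\varphi_u(t)\ge\frac12$.
\end{proof}

\step{Time windows.}
Fix a smooth function $k\ge0$, supported in $[\frac12,1]$, with $\int k=1$ and $\|k^{(q)}\|_\infty\le C_0^{q+1}(q!)^2$ for all $q\ge0$. Such Gevrey bump functions exist \citep[Section~1.3]{hormander}. For a bounded measurable $y$ and $\sigma>0$, consider
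\begin{equation}\label{eq:smooth}
Y(\tau)=\int k(t)\,y(\tau+\sigma t)\,dt .
\end{equation}
Its derivatives are $Y^{(q)}(\tau)=(-\sigma)^{-q}\int k^{(q)}(t)y(\tau+\sigma t)\,dt$. On an interval of length at most $\sigma/(2C_0q)$, the Taylor polynomial of degree $q-1$ therefore has error at most $C_0\|y\|_\infty2^{-q}$. Its coefficients are at most $C_0\|y\|_\infty$ once the interval is rescaled to $[0,1]$. Take $q=O(\ell)$, use $O(\ell)$ such intervals, and round the coefficients to $O(\ell)$ bits. For polynomial $\|y\|_\infty$ and any fixed $C$, we conclude that
\begin{equation}\label{eq:bits}
\begin{gathered}
\text{on an interval of length at most $2\sigma$, the function $Y$ is within $\eps^C$}\\
\text{of a piecewise polynomial specified by $O(\ell^3)$ bits.}
\end{gathered}
\end{equation}

By Lemma~\ref{lem:potential}(ii), there is $J=O(\ell)$ with $\varphi_u(2^{-J})\le\frac18$ for all $u$. Define \emph{gates} $w_0=1$ and
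\[
w_j=\clip\big(8J(V_{j-1}-V_j)-1\big)\quad(1\le j\le J),\qquad V_j(u)=\int k(t)\,\varphi_u(2^{-j}t)\,dt .
\]
If $j$ is the largest index with $w_j(u)=1$, then $V_{i-1}(u)-V_i(u)<1/(4J)$ for all $i>j$. Consequently
\begin{equation}\label{eq:scale}
\varphi_u(2^{-j-1})\le V_j(u)\le V_J(u)+\tfrac14\le\tfrac38 .
\end{equation}

For $0\le j\le J$, call a dyadic interval $I=[i2^{-j},(i+1)2^{-j})\subset[0,1)$ \emph{active} for $u$ if $w_j(\F_\tau u)>0$ for some $\tau\in I$. If $j\ge1$, then for this $\tau$,
\[
\varphi_u(\tau+2^{1-j})-\varphi_u(\tau)\ge V_{j-1}(\F_\tau u)>1/(8J).
\]
So $\varphi_u$ increases by more than $1/(8J)$ on $[i2^{-j},(i+3)2^{-j}]\subset[0,2]$. There are thus at most $24J\varphi_u(2)$ active intervals of length $2^{-j}$. In total, each state has $O(\ell^3)$ active intervals.

\step{Fourier features.}
Choose polynomially many functions $\psi_a:\cM\to[0,1]$, with polynomial Lipschitz constants and supports of diameter at most $\delta$, such that $\sum_a\psi_a^2=1$. For example, normalize the functions $\clip(2-4\|u-x_a\|/\delta)$ centered on a $\delta/4$-net. For $0\le j\le J$, $\sigma=2^{-j-1}$ and $\xi\in\ZZ$, let
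\[
c_{j,a,\xi}(u)=\int_0^1k(t)\,\psi_a(\F_{\sigma t}u)\,e^{-2\pi\mathrm i\xi t}\,dt .
\]
Integration by parts bounds $|\xi\,c_{j,a,\xi}|$ by a polynomial. Hence there is a polynomial $\Xi$ such that $\sum_a\sum_{|\xi|>\Xi}|c_{j,a,\xi}(u)|^2\le\frac12$ for all $j$ and $u$. Let $\alpha=(a,\xi,\nu)$ range over the polynomially many triples with $|\xi|\le\Xi$ and $\nu\in\{\pm1,\pm\mathrm i\}$. Define
\[
G_{j,\alpha}(u)=\big(\operatorname{Re}(\nu\,c_{j,a,\xi}(u))\big)_+^2\in[0,1].
\]

\begin{lemma}\label{lem:fourier}
\emph{(i)} Any two states at distance at least $\eps$ can be named $u,v$ so that, for some $j$, we have $w_j(u)=1$ and $\sum_\alpha|G_{j,\alpha}(u)-G_{j,\alpha}(v)|\ge1$.

\emph{(ii)} For every $u$, every $j$ and every dyadic interval $I\subset[0,1)$ of length $2^{-j}$, we have $\sum_\alpha\sup_{\tau\in I}G_{j,\alpha}(\F_\tau u)\le C$.
\end{lemma}

\begin{proof}
(i) Name the states as in Lemma~\ref{lem:potential}(iii), and take $j$ as in \eqref{eq:scale}. For $t\in[0,1]$, the states $\F_{\sigma t}u$ and $\F_{\sigma t}v$ are more than $\delta$ apart. The unit vectors $(\psi_a)_a$ at these two states therefore have disjoint supports. Parseval's identity gives
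\[
\sum_{a}\sum_{\xi\in\ZZ}|c_{j,a,\xi}(u)-c_{j,a,\xi}(v)|^2=2\|k\|_{L^2}^2\ge4 .
\]
The frequencies $|\xi|>\Xi$ contribute at most $2$. To finish, apply the inequality $|x_+^2-y_+^2|+|(-x)_+^2-(-y)_+^2|\ge\frac12|x-y|^2$ to the real and imaginary parts.

(ii) Along a trajectory,
\begin{equation}\label{eq:carrier}
c_{j,a,\xi}(\F_\tau u)=e^{2\pi\mathrm i\xi\tau/\sigma}\,Y_{a,\xi}(\tau),
\end{equation}
where $Y_{a,\xi}$ has the form \eqref{eq:smooth} with $y(s)=e^{-2\pi\mathrm i\xi s/\sigma}\psi_a(\F_su)$. By Parseval's identity, for every $\tau$,
\[
\sum_{a,\xi}|Y_{a,\xi}(\tau)|^2=\|k\|_{L^2}^2,\qquad\sum_{a,\xi}|\sigma Y'_{a,\xi}(\tau)|^2=\|k'\|_{L^2}^2 .
\]
Sum the inequality $\sup_I|Y|^2\le|I|^{-1}\int_I|Y|^2+2\int_I|YY'|$ over $(a,\xi)$. Since $|I|=2\sigma$, the Cauchy--Schwarz inequality bounds the sum by $\|k\|_{L^2}^2+4\|k\|_{L^2}\|k'\|_{L^2}$. The four values of $\nu$ cost at most a factor $4$.
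\end{proof}

\step{Sparsification and dimension reduction.}
We now use two classical devices: sampling with shared random thresholds \citep{bej} and random sign sketches \citep{ams}. Let $R\le1/\eps$ be a positive integer, to be chosen. Draw independent uniform thresholds $\theta_{j,\alpha,i}\in[0,1]$ for $1\le i\le R$. Let $\Phi:\cM\to[0,1]^{N}$ list the gates $w_j$ and the features
\[
\Phi_{j,\alpha,i}=\min\big(w_j,\ (G_{j,\alpha}-\theta_{j,\alpha,i})_+\big).
\]
Let $\eta=1/(2N_0)$, where $N_0$ is the number of triples $\alpha$. Let $\Sigma\in\{\pm1\}^{R\times N}$ be an independent uniformly random sign matrix, and put
\[
H=\eta^{-1}\diam(\cM)\,\big(\Sigma\Phi+N\mathbf 1\big).
\]
There is a polynomial $B\ge1$, independent of $R$ and of the random choices, such that $H$ is $B$-Lipschitz with values in $[0,B]^R$. Put $\delta_0=\eps/B$, and let $\cX$ be a maximal $\delta_0$-separated subset of $\cM$. It has polynomial cardinality.

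Consider two points of $\cX$ at distance at least $\eps$, with $u,v,j$ as in Lemma~\ref{lem:fourier}(i). If $w_j(v)\le\frac12$, then $\|\Phi(u)-\Phi(v)\|\ge\eta$. Otherwise both gates exceed $\eta$, and the same conclusion holds as soon as one threshold satisfies
\[
\min\big(G_{j,\alpha}(u),G_{j,\alpha}(v)\big)\le\theta_{j,\alpha,i}\le\max\big(G_{j,\alpha}(u),G_{j,\alpha}(v)\big)-\eta .
\]
These events are independent, and their probabilities sum to at least $R(1-N_0\eta)=R/2$. All of them fail with probability at most $e^{-R/2}$.

For a fixed vector $\phi$, each entry of $\Sigma\phi$ has modulus at least $\|\phi\|$ with probability at least $\frac12$. This follows by conditioning on all signs except the one at a largest coordinate of $\phi$. Hence $\|H(u)-H(v)\|\ge\diam(\cM)$, except with probability at most $e^{-R/2}+2^{-R}$.

Next fix $x\in\cX$ and a dyadic interval $I$ of length $2^{-j}$, $j\le J$. The number of pairs $(\alpha,i)$ with $\theta_{j,\alpha,i}<\sup_{\tau\in I}G_{j,\alpha}(\F_\tau x)$ is a sum of independent Bernoulli variables. By Lemma~\ref{lem:fourier}(ii) its mean is at most $CR$. By Chernoff's bound it exceeds $(2C+1)R$ with probability at most $e^{-R}$.

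The number of pairs and intervals considered is polynomial and independent of $R$. For a suitable $R=O(\ell)$, we can therefore fix the thresholds and signs so that none of the exceptional events occurs. Passing to nearest points of $\cX$ then gives
\begin{equation}\label{eq:sep}
\|u-v\|\le\|H(u)-H(v)\|+5\eps\qquad\text{for all }u,v\in\cM .
\end{equation}
Moreover, for $x\in\cX$, only $O(\ell)$ of the functions $\tau\mapsto\Phi_{j,\alpha,i}(\F_\tau x)$ are nonzero somewhere on a given dyadic interval of length $2^{-j}$.

\step{Short descriptions of latent trajectories.}
For $x\in\cX$ we build a binary string $\pi_x$ that describes $\tau\mapsto H(\F_\tau x)$. On an inactive interval of length $2^{-j}$, the gate $w_j$ and all features with index $j$ vanish. For each active interval, the string records the following data.
\begin{itemize}
\item The interval itself, and the column of $\Sigma$ that belongs to $w_j$.
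\item If $j\ge1$, piecewise polynomials for the two terms on the right side of
\[
(V_{j-1}-V_j)(\F_\tau x)=\int k(t)\,\varphi_x(\tau+2^{1-j}t)\,dt-\int k(t)\,\varphi_x(\tau+2^{-j}t)\,dt .
\]
\item For each of the $O(\ell)$ nonzero features: $\xi$, $\nu$, the threshold to $O(\ell)$ bits, the column of $\Sigma$, and a piecewise polynomial for the envelope $Y_{a,\xi}$ in \eqref{eq:carrier}.
\end{itemize}
All recorded real quantities enter $H$ with polynomial Lipschitz constants, so accuracy $\eps^C$ for them gives accuracy $\eps/2$ for $H$. By \eqref{eq:bits}, the string has $O(\ell^3)\cdot O(\ell)\cdot O(\ell^3)=O(\ell^7)$ bits. We pad all strings to a common length that depends only on $\cM$, $A$ and $\eps$.

Choose $J'=O(\ell)$ with $AB2^{1-J'}\le\eps$. Given $\pi_x$ and the $J'$ binary digits of a number $\tau\in2^{-J'}\ZZ\cap[0,1)$, one can compute $H(\F_\tau x)$ within $\eps$ in time $\ell^{O(1)}$. The computation uses only comparisons, arithmetic, and sines and cosines to $O(\ell)$ bits. It is therefore performed by a Boolean circuit with $\ell^{O(1)}$ gates. The semiflow enters only through $\pi_x$, so the circuit depends only on $\cM$, $A$ and $\eps$.

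Replace AND, OR and NOT by $\min$, $\max$ and $1-x$, and add a linear layer that converts the output digits to numbers. This gives a ReLU network $\mathcal C$ of size and depth $\ell^{O(1)}$. Its parameters are polynomial. So is its Lipschitz constant, because each logical operation is $1$-Lipschitz for the maximum norm.

\step{Encoder, propagator and decoder.}
Each point of $\cX$ has $O(1)$ others within distance $6\delta_0$. We can thus split $\cX$ into $O(1)$ classes $\cX_l$, in each of which points are more than $6\delta_0$ apart. Define
\[
s_l(u)=\sum_{x\in\cX_l}\clip\big(3-\|u-x\|/\delta_0\big)\,\pi_x,\qquad
f_l(u)=\sum_{x\in\cX_l}\clip\big(2-\|u-x\|/\delta_0\big).
\]
Each sum has at most one nonzero term, so all entries lie in $[0,1]$. If $f_l(u)>0$, then $s_l(u)=\pi_x$ for a point $x$ within $2\delta_0$ of $u$. Every $u\in\cM$ has $f_l(u)=1$ for some $l$.

Let $\hat H$ be the network of Lemma~\ref{lem:cone} for $H$ and $\cX$, so that $\|\hat H-H\|\le2\eps$ on $\cM$. The encoder is
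\[
\cE(u)=\Big(\hat H(u),\ \big(\eps s_l(u),\,\eps f_l(u)\big)_l\Big)\in\RR^d,\qquad d=O(\ell^7).
\]
Write a general latent vector as $z=(z',(\eps s_l,\eps f_l)_l)$. Using the networks $b^e$ of Lemma~\ref{lem:digits} with $J'$ digits, define
\begin{align*}
M_l&=\operatorname{median}_{e\in\{0,1,2\}}\ \mathcal C\big(s_l,b^e(\tau)\big),\\
\cP(z,\tau)&=\Big(\max_l\,\min\big(Bf_l\mathbf 1,\,M_l\big),\ 0\Big),\\
\cD(z)&=\min_{x\in\cX}\big(x+\|z'-H(x)\|\mathbf 1\big).
\end{align*}
The propagator does not depend on the semiflow, and has size and depth $\ell^{O(1)}$. The encoder and decoder are ReLU networks of polynomial size. The model is $\eps^{-C}$-regular, and $\Lip_\cD\le1$.

It remains to bound the two errors. Let $z=\cE(u)$ and $\tau\in[0,1]$. If $f_l(u)>0$, then two of the three values that define $M_l$ are within $C\eps$ of $H(\F_\tau u)$, and hence so is $M_l$. If $f_l(u)=0$, then the $l$th term of the maximum is at most $0\le H(\F_\tau u)$. So every term is at most $H(\F_\tau u)+C\eps\mathbf 1$. Since $H\le B\mathbf 1$, a term with $f_l(u)=1$ is at least $H(\F_\tau u)-C\eps\mathbf 1$. The remaining coordinates of $\cE(\F_\tau u)$ have modulus at most $\eps$. Therefore
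\[
\|\cP(\cE u,\tau)-\cE(\F_\tau u)\|\le C\eps .
\]
Finally, evaluate $\cD$ at $z'=H(u)$. By \eqref{eq:sep}, every term of the minimum is at least $u-5\eps\mathbf 1$. The term of a nearest $x\in\cX$ is at most $u+2\eps\mathbf 1$. Replacing $H(u)$ by $\hat H(u)$ gives $\|\cD(\cE u)-u\|\le7\eps$. Thus $\err_\infty\le C\eps$. \qed

\begin{thebibliography}{99}
\small

\bibitem[Alon et~al.(1999)]{ams}
N.~Alon, Y.~Matias and M.~Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. Syst. Sci.} 58:137--147, 1999.

\bibitem[Brewer et~al.(1972)]{bej}
K.~R.~W. Brewer, L.~J. Early and S.~F. Joyce. Selecting several samples from a single population. \emph{Austral. J. Statist.} 14:231--239, 1972.

\bibitem[Chung et~al.(2025)]{twins}
M.~Chung, D.~Verma, M.~Collins, A.~N. Subrahmanya, V.~K. Sastry and V.~Rao. Latent Twins. arXiv:2509.20615, 2025.

\bibitem[Chung et~al.(2026)]{twins2}
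M.~Chung, Y.~Bu and D.~Verma. Physics-conforming Latent Twins. arXiv:2606.15053, 2026.

\bibitem[Freedman et~al.(2016)]{fgnw}
O.~Freedman, P.~Gawrychowski, P.~K. Nicholson and O.~Weimann. Optimal distance labeling schemes for trees. arXiv:1608.00212, 2016.

\bibitem[Gavoille et~al.(2004)]{gppr}
C.~Gavoille, D.~Peleg, S.~P\'erennes and R.~Raz. Distance labeling in graphs. \emph{J. Algorithms} 53:85--112, 2004.

\bibitem[Hauser and H\"olz(2025)]{hh}
T.~Hauser and J.~H\"olz. Entropy based lower dimension bounds for finite-time prediction of Dynamic Mode Decomposition algorithms. arXiv:2504.20269, 2025.

\bibitem[H\"ormander(1983)]{hormander}
L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.

\bibitem[Kvalheim and Sontag(2025)]{ks}
M.~D. Kvalheim and E.~D. Sontag. Autoencoding dynamics: topological limitations and capabilities. arXiv:2511.04807, 2025.

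\bibitem[Liu et~al.(2020)]{lkb}
Y.~Liu, J.~N. Kutz and S.~L. Brunton. Hierarchical deep learning of multiscale differential equation time-steppers. arXiv:2008.09768, 2020.

\bibitem[Liu et~al.(2023)]{los}
Z.~Liu, N.~Ozay and E.~D. Sontag. Properties of immersions for systems with multiple limit sets with implications to learning Koopman embeddings. arXiv:2312.17045, 2023.

\bibitem[Lu et~al.(2021)]{lsyz}
J.~Lu, Z.~Shen, H.~Yang and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53:5465--5506, 2021.

\bibitem[Rafiq et~al.(2025)]{leo}
K.~Rafiq, W.~Liao and A.~G. Nair. Latent Evolution Operator (LEO): state-to-state forecasting of parametric PDEs. arXiv:2505.09063, 2025.

\bibitem[Sleator and Tarjan(1983)]{st}
D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic trees. \emph{J. Comput. Syst. Sci.} 26:362--391, 1983.

\bibitem[Telgarsky(2016)]{telgarsky}
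M.~Telgarsky. Benefits of depth in neural networks. \emph{Conference on Learning Theory}, 2016.

\bibitem[Yarotsky(2017)]{yarotsky}
D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94:103--114, 2017.

\end{thebibliography}

\end{document}
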